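\documentclass{scrartcl}
\usepackage{amsmath,amssymb}
\usepackage[T1]{fontenc}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\EXP}{\mathbf{E}}
\newcommand{\PROB}{\mathbf{P}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\Pol}{\mathcal{P}}
\newcommand{\cb}{\bar c}
\newcommand{\eps}{\varepsilon}
\newcommand{\Proof}{\noindent\textbf{Proof.} }
\newcommand{\QED}{\hfill$\Box$\medskip}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\allowdisplaybreaks

\begin{document}

\begin{center}
{\LARGE\bfseries Optimal rates for deep learning\\[1mm] begin at the edge of chaos}

\bigskip
Claude. Autonomous unpublished manuscript
\end{center}

\noindent\textbf{Abstract}\\
We consider nonparametric regression by fully connected networks with logistic activation function, all of whose weights are learned by gradient descent. The weights between hidden layers of width $r$ start as independent normal variables with variance $s^2/r$, and the output weights start at zero. No parameter of this rule depends on the sample size $n$. For over-parametrized networks of polynomial size we show that the minimax rate for $(p,C)$--smooth regression functions can be attained, up to a logarithmic factor, if and only if $s$ is at least the critical value $s_c$ of the order-to-chaos transition. The smoothing parameter is the depth. The smallest sufficient depth is an explicit multiple of $\log n$ for $s>s_c$, and $n^{2/(2p+d)}$ up to logarithms for $s=s_c$. For $s<s_c$, which includes the variances proposed by Glorot and by He, the error decays at best logarithmically. For the Glorot rule and fixed depth we also prove a logarithmic lower bound that holds for every width, uses no linearization, and covers the first $n/(\log n)^c$ steps.

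\section{Introduction}

\subsection{Scope of this paper}

Kohler and Krzy\.zak (2025) begin with an experiment. A fully connected logistic network, initialized as in Glorot and Bengio (2010) or He et al.\ (2015), produces a constant estimate in a simple univariate regression problem. With much larger initial weights it produces a useful one. They go on to construct an estimate with a nearly optimal rate of convergence, in which many small networks are computed in parallel and the initial input weights grow like a power of $n$.

Their theorem shows that one particular construction works. It leaves open the question posed by the experiment: which initializations allow gradient descent to reach the optimal rate in an ordinary fully connected network, and are the standard ones really insufficient? We answer this question for wide networks with normal initial weights. The answer is a sharp threshold.

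\subsection{Nonparametric regression}

Let $(X,Y),(X_1,Y_1),\dots,(X_n,Y_n)$ be independent and identically distributed, with $X\in Q=[-1,1]^d$ and $\EXP Y^2<\infty$. From the $n$ observed pairs we construct an estimate $m_n$ of $m(x)=\EXP\{Y|X=x\}$, and we judge it by its $L_2$ error $\int|m_n(x)-m(x)|^2\,\PROB_X(dx)$.

\begin{definition}
Let $p,C>0$ and $\nu=\lceil p\rceil$. A function $m:\R^d\to\R$ is $(p,C)$--smooth if its partial derivatives of order $\nu-1$ exist and are H\"older continuous with exponent $p-\nu+1$ and constant $C$.
\end{definition}

For such functions the minimax rate of the expected $L_2$ error is $n^{-2p/(2p+d)}$ (Stone (1982)).

\subsection{Order and chaos in random networks}

Let $\sigma(z)=1/(1+e^{-z})$ and let $Z$ be standard normal. Consider a wide network whose hidden weights have variance $s^2/r$ and whose biases have variance $s_b^2$. From one layer to the next, the variance of the input of a neuron is transformed by
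\[
V(q)=s_b^2+s^2\,\EXP\,\sigma(\sqrt q Z)^2 .
\]
This map has a unique fixed point $q^*$. Small squared distances are multiplied in each layer by approximately
\[
\chi=s^2\,\EXP\,\sigma'(\sqrt{q^*}Z)^2 .
\]
Following Poole et al.\ (2016), the initialization is called \emph{ordered} if $\chi<1$, \emph{chaotic} if $\chi>1$, and \emph{at the edge of chaos} if $\chi=1$. By Lemma \ref{le1} below, these cases correspond to $s<s_c$, $s>s_c$ and $s=s_c$ for a unique $s_c=s_c(s_b)>4$. Numerically $s_c(0)\approx10$. The Glorot rule has $s=1$ and the He rule has $s=\sqrt2$.

Our bounds depend on the depth $L$ through
\begin{equation}\label{Lam}
\Lambda=\Lambda_L=\big(1+\chi+\dots+\chi^{L-1}\big)^{1/2}.
\end{equation}

\subsection{Main results}

We show that $1/\Lambda$ acts as the bandwidth of the trained network. Up to logarithmic factors, its expected $L_2$ error is at most $\Lambda^{-2p}+\Lambda^d/n$ for every distribution of $X$ (Theorem \ref{th1}). For one fixed $(p,C)$--smooth function it is at least $\Lambda^{-2p}$ (Theorem \ref{th2}). For over-parametrized networks of polynomial size this gives the following classification (Corollary \ref{co1}).

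\begin{center}
\begin{tabular}{|l|l|l|}
\hline
initialization & best rate & smallest depth attaining it\\
\hline
$s<s_c$ & at best a power of $1/\log n$ & \\
$s=s_c$ & $n^{-2p/(2p+d)}$ up to logarithms & $n^{2/(2p+d)}$ up to logarithms\\
$s>s_c$ & $n^{-2p/(2p+d)}$ up to logarithms & $(2+o(1))\log n/((2p+d)\log\chi)$\\
\hline
\end{tabular}
\end{center}

So neither a special topology nor weights growing with $n$ are needed for the optimal rate, provided that the network is deep and $s\ge s_c$. Below $s_c$ depth does not help.

In these results the network is so wide that its inner weights move very little. One may hope that a narrower network, whose inner weights do move, repairs a small initialization. Theorem \ref{th3} shows that, for fixed depth and in the worst case, this takes almost $n$ steps at the least, whatever the width. In contrast, a chaotic initialization comes arbitrarily close to the optimal exponent within $n^{1-\epsilon}$ steps, for small $\epsilon>0$.

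\subsection{Discussion of related results}

The rate $n^{-2p/(2p+d)+\epsilon}$ for deep logistic networks learned by gradient descent is due to Kohler (2025). Kohler and Krzy\.zak (2025) obtained it with a data-dependent stepsize. The strongest result in this line that we know is by Kohler, Krzy\.zak and Molinero R\"omer (2026), who replace $n^\epsilon$ by a logarithmic factor. They prune the network to a bounded number of inputs per neuron and draw the input weights from an interval of length of order $n^{1/(2p+d)}\log n$. The rates in these papers are upper bounds. For initializations that do not depend on $n$, optimal rates are known under source conditions relative to the neural tangent kernel, see Nguyen and M\"ucke (2023) and Zhou et al.\ (2026). For smooth activation functions such conditions are much stronger than $(p,C)$--smoothness.

The phases of random networks were described by Poole et al.\ (2016). They were related to trainability by Schoenholz et al.\ (2017) and Hayou, Doucet and Rousseau (2019), and to prediction from a fixed data set by Xiao, Pennington and Schoenholz (2020). Closest to (\ref{Lam}) is the work of Di Lillo et al.\ (2024). They compute moments of the angular power spectrum of infinitely wide untrained networks on the sphere, and the scales $\sqrt L$ and $\chi^{L/2}$ can be read off from these moments. These papers do not derive rates of convergence. For ReLU networks, Bietti and Bach (2021) showed that the function space of the limiting kernel is essentially the same at all fixed depths. In our results the depth grows with $n$.

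That networks learn high frequencies slowly is known as spectral bias, see Rahaman et al.\ (2019) and Zhang et al.\ (2023). Ma and Belkin (2017) showed that gradient descent with a fixed smooth kernel reaches only very smooth functions in polynomial time. Attali (2026) bounds the approximation power of analytic shallow networks with constrained coefficients. Our lower bounds also rest on analyticity. What is new is the width of the domain of analyticity of a finite random network as a function of its depth, and, in Theorem \ref{th3}, a proof that unconstrained training keeps the weights small.

Several tools are borrowed. The Hermite expansion of the limiting kernel and the concentration of the empirical kernel go back to Daniely, Frostig and Singer (2016). The interpretation by branching processes is from Liang and Tran-Bach (2022), and our lower bound on decorrelation is a second moment estimate of the kind used by Agresti (1975). The comparison with training of the output layer alone appears in Daniely (2017). The splitting of a Jacobian into blocks in Lemma \ref{le7} is from Allen-Zhu, Li and Song (2019).

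\subsection{Notation}

We write $\|\cdot\|$ for the Euclidean norm of a vector and the operator norm of a matrix. We set $Q_a=[-a,a]^d$ and $T_\beta z=\max\{-\beta,\min\{\beta,z\}\}$. The space of polynomials of degree at most $J$ in each of $d$ variables is $\Pol_J$. We use the submultiplicative norm $\|g\|_{C^k(A)}=\sum_{|\alpha|\le k}\sup_A|\partial^\alpha g|/\alpha!$. The empirical inner product is $\langle f,g\rangle_n=\frac1n\sum_if(X_i)g(X_i)$, with norm $\|\cdot\|_n$; in these expressions $Y$ stands for $(Y_1,\dots,Y_n)$. In proofs, $c$ is a small and $\cb$ a large positive constant, and both may change from line to line. Constants never depend on $n$, $r$ or the number of steps. They depend on $L$ only in Theorem \ref{th3}.

\subsection{Outline}

Section \ref{se2} defines the estimate. The results are stated in Section \ref{se3} and proved in Section \ref{se4}.

\section{Definition of the estimate}\label{se2}

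\subsection{Topology of the network}

The network is fully connected and has $L$ hidden layers with $r$ neurons each. With $h^0(x)=x$ and $\sigma$ applied componentwise,
\begin{equation}\label{net}
z^l(x)=W^lh^{l-1}(x)+b^l,\qquad h^l(x)=\sigma(z^l(x))\quad(l=1,\dots,L),\qquad f_\bw(x)=a^Th^L(x).
\end{equation}
Here $\bw=(a,\bv)$, where $\bv$ collects the inner weights $W^l$ and $b^l$.

\subsection{Initialization of the weights}

Fix $s,s_1>0$ and $s_b\ge0$. Initially $a=0$, and the components of $\bv$ are independent centered normal variables. Their variance is $s_1^2$ in $W^1$, $s^2/r$ in $W^2,\dots,W^L$, and $s_b^2$ in the biases.

\subsection{Gradient descent}

With $F_n(\bw)=\|f_\bw-Y\|_n^2$ we update all weights by
\begin{equation}\label{gd}
\bw^{(t+1)}=\bw^{(t)}-\lambda_t\nabla_\bw F_n(\bw^{(t)})\qquad(t=0,\dots,t_n-1).
\end{equation}

\subsection{Definition of the estimate}

For $n\ge3$ the estimate is $m_n=T_{\beta_n}f_{\bw^{(t_n)}}$, where $\beta_n=\log n$.

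\section{Rate of convergence}\label{se3}

We call the network over-parametrized if
\begin{equation}\label{O}
\max\{L,\ t_n,\ \Lambda^{2p+d+7}\}\le r^{1/30}.
\end{equation}
The exponent has not been optimized.

\subsection{A general upper bound}

\begin{theorem}\label{th1}
Assume that $X\in Q$, that $\EXP e^{c_1Y^2}<\infty$ for some $c_1>0$, and that $m$ is $(p,C)$--smooth. Let $s\ge s_c$. Choose $\gamma>d$ if $s>s_c$, and $\gamma>d+4$ if $s=s_c$. Then there is a constant $c_2$ such that, whenever (\ref{O}) holds, $r\ge n^{30}$ and $\lambda_t=1/(2r)$ for all $t$,
\[
\EXP\int|m_n(x)-m(x)|^2\,\PROB_X(dx)\le c_2(\log r)^{c_2}\Big(\frac1{\Lambda^{2p}}+\frac{\Lambda^d}{n}\Big)+c_2\frac{\Lambda^\gamma}{t_n}.
\]
\end{theorem}

\noindent\textbf{Remark 1.} The three terms bound the errors of approximation, generalization and optimization. If $s>s_c$, $t_n\le n$ and $L$ is chosen so that $\Lambda$ is of order $t_n^{1/(2p+\gamma)}$, the bound is $t_n^{-2p/(2p+\gamma)}$ up to a logarithmic factor. Here $\gamma$ is arbitrarily close to $d$.

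\subsection{A lower bound}

\begin{theorem}\label{th2}
For all $p,C>0$ there is a $(p,C)$--smooth function $m_0$ with the following property. Let $X$ be uniformly distributed on $Q$, $m=m_0$ and $\EXP Y^2<\infty$. Let $s>0$ and $n\ge3$ be arbitrary, let $r$ be sufficiently large, and assume (\ref{O}). Then with probability at least $1-c_3r^{-1/30}$,
\[
\int|T_{\beta_n}f_{\bw^{(t)}}(x)-m_0(x)|^2\,\PROB_X(dx)\ge\frac{c_4}{\Lambda^{2p}(\log r)^{6p+4}}
\]
holds simultaneously for all $t\le t_n$ and all choices of stepsizes in $[0,1/r]$.
\end{theorem}

\noindent\textbf{Remark 2.} The stepsizes and the stopping time may therefore depend on the data. The bound also holds for noiseless data and without truncation. The proof uses $s_1$ only through an upper bound, so it covers the Glorot value $s_1^2=2/(d+r)$.

\subsection{The threshold for the optimal rate}

\begin{corollary}\label{co1}
Let $n^{240}\le r\le n^\kappa$ for some constant $\kappa$, let $\lambda_t=1/(2r)$ and $n^6\le t_n\le r^{1/30}$, and let $n$ be sufficiently large. For $s\ge s_c$ let $L_n$ be the smallest $L$ with $\Lambda_L^{2p+d}\ge n$, so that
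\[
L_n=\frac{2\log n}{(2p+d)\log\chi}+O(1)\quad\text{if }s>s_c,\qquad L_n=\big\lceil n^{2/(2p+d)}\big\rceil\quad\text{if }s=s_c .
\]
\textbf{a)} If $s\ge s_c$ and $L=L_n$, then for every distribution as in Theorem \ref{th1}
\begin{equation}\label{rate}
\EXP\int|m_n(x)-m(x)|^2\,\PROB_X(dx)\le c_5(\log n)^{c_5}\,n^{-\frac{2p}{2p+d}}.
\end{equation}
\textbf{b)} Let $s\ge s_c$. If a sequence of depths $L$ satisfies (\ref{rate}), with some $c_5$, for a distribution as in Theorem \ref{th2}, then $L\ge L_n-O(\log\log n)$ in case $s>s_c$, and $L\ge L_n/(\log n)^{O(1)}$ in case $s=s_c$.

\smallskip\noindent
\textbf{c)} If $s<s_c$, then for a distribution as in Theorem \ref{th2} and every depth $L\le r^{1/30}$ the expected $L_2$ error is at least $c_6(\log n)^{-6p-4}$.
\end{corollary}

\noindent\textbf{Remark 3.} In a) only the depth depends on $p$. It takes the place of the interval lengths $A$ and $B$ in Kohler and Krzy\.zak (2025). The exponent of the width does not depend on $p$ or $d$, but like theirs it is far too large for applications.

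\subsection{Small initial weights in networks of arbitrary width}

In the last result the layers in (\ref{net}) have arbitrary and possibly different widths. The starting vector is arbitrary up to a bound on its norms, and its output weights need not vanish.

\begin{theorem}\label{th3}
Let $L\in\N$, $p,C>0$ and $c_0\in(0,1)$. There is a constant $c_7$ such that for all sufficiently large $n$ and all $R\in[\log n,n^{1/c_7}]$ there is a $(p,C)$--smooth function $m$ with the following property. Let $X$ be uniformly distributed on $Q$, $\EXP\{Y|X\}=m(X)$ and $\mathbf{Var}\{Y|X\}\le1$. Then with probability at least $1-4/R$,
\[
\int|T_{\beta_n}f_{\bw^{(t)}}(x)-m(x)|^2\,\PROB_X(dx)\ge R^{-c_7}
\]
holds simultaneously for all widths, all starting vectors with
\begin{equation}\label{start}
\max\big\{\|W^1\|,\dots,\|W^L\|,\|a\|,|f_{\bw^{(0)}}(0)|\big\}\le R,
\end{equation}
all $t$, and all stepsizes $\lambda_0,\dots,\lambda_{t-1}\in(0,1]$ which satisfy $\sum_{i<t}\lambda_i\le nR^{-c_7}$ and
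\begin{equation}\label{armijo}
F_n(\bw^{(i+1)})\le F_n(\bw^{(i)})-c_0\lambda_i\|\nabla_\bw F_n(\bw^{(i)})\|^2\qquad(i<t).
\end{equation}
\end{theorem}

\noindent\textbf{Remark 4.} Under the normal or the uniform Glorot rule, a $k\times k'$ weight matrix has independent centered sub-Gaussian entries with variance $2/(k+k')$. Its norm has a sub-Gaussian tail, uniformly in $k$ and $k'$ (Vershynin (2018), Theorem 4.4.5). The same holds for $f_{\bw^{(0)}}(0)$, as one sees by conditioning on $\bv$. Hence (\ref{start}) holds for $R=\log n$ with probability tending to one, whatever the widths. The error then stays above $(\log n)^{-c_7}$ for at least $n/(\log n)^{c_7}$ steps. More generally, at fixed depth a polynomial rate within $n^{1-\epsilon}$ steps requires one of the quantities in (\ref{start}) to be polynomially large. This supports the growing initial weights of Kohler and Krzy\.zak (2025).

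\medskip
\noindent\textbf{Remark 5.} Condition (\ref{armijo}) is the Armijo condition, which Kohler, Krzy\.zak and Molinero R\"omer (2026) use with $c_0=1/2$. Our lower bounds make no claim about ADAM, about stochastic gradients, or about longer training times than those stated.

\section{Proofs}\label{se4}

We use two classical facts. The first is the formula of Price (1958). If $U$ is centered normal with covariance matrix $\Sigma(t)$, and $g$ is smooth with polynomially bounded derivatives, then $\frac{d}{dt}\EXP g(U)=\frac12\sum_{i,j}\Sigma_{ij}'(t)\,\EXP\,\partial_i\partial_jg(U)$.

The second is Bernstein's bound. For $0<\delta\le1$ let $U(\delta)=\{\zeta\in\CC^d:\operatorname{dist}(\zeta,Q)<\delta\}$. If $f$ is real on $Q$, holomorphic on $U(\delta)$ and bounded there by $M$, then
\begin{equation}\label{bern}
\min_{P\in\Pol_J}\sup_Q|f-P|\le\cb M\delta^{-d}e^{-c\delta J}.
\end{equation}
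Indeed, $U(\delta)$ contains a product of Bernstein ellipses with parameter $e^{c\delta}$. Hence the Chebyshev coefficient of $f$ with index $(k_1,\dots,k_d)$ is at most $2^dMe^{-c\delta(k_1+\dots+k_d)}$ in absolute value.

\subsection{Auxiliary results on the limiting kernel}

Define $K_1(x,y)=s_b^2+s_1^2x^Ty$ and
\[
K_{l+1}(x,y)=s_b^2+s^2\,\EXP\,\sigma(Z_x)\sigma(Z_y),
\]
where $(Z_x,Z_y)$ is centered normal with covariances given by $K_l$. Set $q_l(x)=K_l(x,x)$, so that $q_{l+1}=V(q_l)$. For $l\ge2$ the correlation $\rho_l(x,y)=K_l(x,y)/\sqrt{q_l(x)q_l(y)}$ is a positive semidefinite kernel with values in $[0,1]$.

The function $\tau=\sigma-1/2$ is odd, so $V(q)=s_b^2+s^2/4+s^2\EXP\tau(\sqrt qZ)^2$. For $l\ge2$ the values $q_l(x)$ therefore lie in $I=[s^2/8,s_b^2+s^2]$. We write $\chi(q)=s^2\EXP\sigma'(\sqrt qZ)^2$.

\begin{lemma}\label{le1}
\textbf{a)} The map $u\mapsto\log V(e^u)$ has derivative in $[0,1/2]$. Hence $V$ has a unique fixed point $q^*$. Moreover $\theta=V'(q^*)$ satisfies $\theta^2\le\chi/2$.\\
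\textbf{b)} For each fixed $k$ and all $l\ge2$ we have $\|q_l-q^*\|_{C^k(Q_3)}\le\cb\,2^{-l}$.\\
\textbf{c)} As a function of $s$, $\chi$ is continuous, strictly increasing, unbounded and less than $s^2/16$.
\end{lemma}

\Proof a) Let $z=\sqrt qZ$. Since $\tau$ is odd, and increasing and concave on $[0,\infty)$, we have $0\le z\tau'(z)\tau(z)\le\tau(z)^2\le1/4$. Thus
\[
0\le qV'(q)=s^2\EXP\{z\tau'(z)\tau(z)\}\le s^2\EXP\tau(z)^2\le V(q)/2 .
\]
In particular $0\le\theta\le1/2$. Price's formula gives $V'(q)=\chi(q)+s^2\EXP\tau(z)\tau''(z)\le\chi(q)$, so also $\theta\le\chi$.

b) The functions $u_l=\log q_l$ are smooth, and $u_{l+1}=\varphi(u_l)$ with $\varphi$ smooth and $|\varphi'|\le1/2$. This settles the orders $0$ and $1$. For $|\alpha|\ge2$, the chain rule and induction on $|\alpha|$ give $|\partial^\alpha u_{l+1}|\le\frac12|\partial^\alpha u_l|+\cb4^{-l}$. Hence $|\partial^\alpha u_l|\le\cb2^{-l}$.

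c) Implicit differentiation and a) give $0<d\log q^*/d\log s^2\le2$. In
\[
\chi=\frac{s^2}{\sqrt{2\pi q^*}}\cdot\int\sigma'(z)^2e^{-z^2/(2q^*)}dz
\]
the first factor is therefore nondecreasing and the second is strictly increasing. The first is unbounded because $q^*\le s_b^2+s^2$. Finally $\sigma'(z)<1/4$ for $z\ne0$. \QED

The following recursion is the source of (\ref{Lam}) in both the upper and the lower bound.

\begin{lemma}\label{le2}
Let $M\ge1$ and $1\le j\le l$. Let $S_i,e_i\ge0$ satisfy $\sum_ie_i\le M$ and
\[
S_{i+1}\le\chi S_i(1+e_i+MS_i)\qquad\text{whenever }j\le i<l\text{ and }S_i\le1 .
\]
If $Me^{M+1}\Lambda_l^2S_j\le1$, then $S_i\le e^{M+1}\chi^{i-j}S_j$ for $j\le i\le l$.
\end{lemma}

\Proof If the claim holds up to $i$, then $M(S_j+\dots+S_i)\le1$. Multiplying the inequalities and using $1+x\le e^x$ gives the claim for $i+1$. \QED

Let $H_k$ be the orthonormal Hermite polynomials and $\hat\sigma_k(q)=\EXP\,\sigma(\sqrt qZ)H_k(Z)$. By Mehler's formula, for $l\ge2$,
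\begin{equation}\label{mehler}
K_{l+1}(x,y)=s_b^2+s^2\sum_{k\ge0}\hat\sigma_k(q_l(x))\,\hat\sigma_k(q_l(y))\,\rho_l(x,y)^k .
\end{equation}
Since $\hat\sigma_0=1/2$, this can be written as $\rho_{l+1}(x,y)=\Psi(q_l(x),q_l(y),\rho_l(x,y))$, where
\[
\Psi(q,q',\rho)=\sum_{k\ge0}\pi_k(q)\pi_k(q')\rho^k\qquad\text{and}\qquad\sum_{k\ge0}\pi_k(q)^2=1 .
\]
By Price's formula $\Psi$ is infinitely differentiable on $(0,\infty)^2\times[0,1]$, including the boundary $\rho=1$. The function $G_q=\Psi(q,q,\cdot)$ is a probability generating function with mean $G_q'(1)=q\chi(q)/V(q)$. At $q=q^*$ this mean is $\chi$.

The Fourier transform of $\sigma'$ is $\pi\xi/\sinh(\pi\xi)$, and $\hat\sigma_k(q)=q^{k/2}\EXP\sigma^{(k)}(\sqrt qZ)/\sqrt{k!}$. For odd $k$ and $q\in I$ we obtain
\begin{equation}\label{herm}
|\hat\sigma_k(q)|=\frac{q^{k/2}}{\sqrt{k!}}\int_0^\infty\frac{\xi^ke^{-q\xi^2/2}}{\sinh(\pi\xi)}\,d\xi\ \ge\ e^{-\cb\sqrt k}.
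\end{equation}
For the inequality, restrict the integral to $[\sqrt{k/q},\sqrt{k/q}+1]$ and use Stirling's formula.

\begin{lemma}\label{le3}
Let $\chi\ge1$ and $l\ge2$. Then
\begin{align}
\|1-\rho_l(\cdot,\cdot+v)\|_{C^\nu(Q_2)}&\le\cb\,\chi^l\|v\|^2&&\text{if }\|v\|\le c/\Lambda_l,\label{up}\\
1-\rho_l(x,y)&\ge c\,\chi^l\min\{\|x-y\|^2,\Lambda_l^{-2}\}&&\text{for }x,y\in Q_3.\label{low}
\end{align}
\end{lemma}

\Proof The function $1-\Psi(q,q',1)$ is nonnegative and vanishes for $q=q'$. Taylor's formula therefore gives smooth functions $\Psi_1,\Psi_2$ with $\Psi_1(q^*,q^*,1)=\chi$ and
\[
1-\Psi(q,q',\rho)=(1-\rho)\Psi_1(q,q',\rho)+(q-q')^2\Psi_2(q,q').
\]
Let $N_i$ be the left-hand side of (\ref{up}) for layer $i$. Lemma \ref{le1} b) gives $\|q_i-q_i(\cdot+v)\|_{C^\nu(Q_2)}\le\cb2^{-i}\|v\|$. As long as $N_i\le1$, the same lemma and the chain rule yield
\[
N_{i+1}\le N_i(\chi+\cb2^{-i}+\cb N_i)+\cb4^{-i}\|v\|^2 .
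\]
The kernel $\rho_2$ is smooth and attains its maximum $1$ on the whole diagonal, so $N_2\le\cb\|v\|^2$. Since $\chi\ge1$, Lemma \ref{le2} applies to $S_i=N_i+\|v\|^2$ and proves (\ref{up}).

For (\ref{low}) let $x\ne y$ and $\Delta_i=1-\rho_i(x,y)$. The number $\rho_2(x,y)$ is the cosine of the angle between the vector $(\sqrt{s_b^2+s^2/4},\,s\tau(z^1_1(x)))\in\R\oplus L_2$ and the corresponding vector for $y$. These vectors are bounded and have the same positive first component. Hence
\[
\Delta_2\ge c\,\EXP|\tau(z_1^1(x))-\tau(z_1^1(y))|^2\ge c\|x-y\|^2 .
\]
The last step restricts the expectation to bounded weights, for which $\tau'$ is bounded below.

Now take a random number of particles with generating function $G_q$, and keep each one with probability $\Delta$. The number $N$ of kept particles satisfies $\PROB\{N>0\}\ge(\EXP N)^2/\EXP N^2$, which means
\[
\frac1{1-G_q(1-\Delta)}\le\frac1{G_q'(1)\Delta}+\frac{G_q''(1)}{G_q'(1)^2}.
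\]
Furthermore $\Psi(q,q',\rho)\le\max\{G_q(\rho),G_{q'}(\rho)\}$ for $\rho\in[0,1]$. With Lemma \ref{le1} b) we get $1/\Delta_{i+1}\le(1+\cb2^{-i})/(\chi\Delta_i)+\cb$. Iteration gives $\chi^l/\Delta_l\le\cb(1/\Delta_2+\Lambda_l^2)$, which implies (\ref{low}). \QED

\subsection{An approximation result}

\begin{lemma}\label{le4}
Let $s$, $\gamma$ and $m$ be as in Theorem \ref{th1}. For every $L$ there is a function $g$ with $\sup_Q|g-m|\le\cb(1+\log\Lambda)^{\cb}\Lambda^{-p}$ such that for all $x_1,\dots,x_n\in Q$ and $\alpha\in\R^n$
\[
\Big(\sum_i\alpha_ig(x_i)\Big)^2\le\cb\Lambda^\gamma\Big(\sum_{i,j}\alpha_i\alpha_jK_{L+1}(x_i,x_j)+2^{-\Lambda}n\|\alpha\|^2\Big).
\]
\end{lemma}

\Proof For bounded $L$ we can take $g=0$, so let $L$ be large. The letter $B$ denotes quantities of the form $(\log\Lambda)^{\cb}$.

In the \emph{first step of the proof} we split off a localized part of $K_{L+1}$. We construct a kernel $k_0=\rho_l^k$, a number $\delta\in[1/(B\Lambda),B/\Lambda]$, a function $\phi$ and a number $\phi_*\neq0$ with these properties:
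\begin{itemize}
\item[(i)] On $Q\times Q$, $K_{L+1}(x,y)-\phi(x)\phi(y)k_0(x,y)$ is within $\cb2^{-\Lambda}$ of a positive semidefinite kernel.
\item[(ii)] $\|\phi/\phi_*-1\|_{C^\nu(Q_2)}\le1/2$. Also $\phi_*^{-2}\le\Lambda^{o(1)}$ if $\chi>1$, and $\phi_*^{-2}\le\cb\Lambda^4$ if $\chi=1$.
\item[(iii)] $k_0(x,y)\le\Lambda^{-d-p-1}$ for $x,y\in Q_3$ with $\|x-y\|>\delta$.
\item[(iv)] $k\,\|1-\rho_l(\cdot,\cdot+v)\|_{C^\nu(Q_2)}\le B\|v\|^2/\delta^2$ for $\|v\|\le\delta$.
\end{itemize}

Let $\chi>1$, so that $\chi^L$ is of order $\Lambda^2$. Take $l=L$ and $\delta=c/\Lambda$. Let $k$ be the smallest odd integer above $\cb L$, with $\cb$ sufficiently large. Then (iii) and (iv) follow from Lemma \ref{le3}. Set $\phi=s\hat\sigma_k(q_L)$ and $\phi_*=s\hat\sigma_k(q^*)$. Each term in (\ref{mehler}) is positive semidefinite by Schur's product theorem, which gives (i). By the Cauchy--Schwarz inequality, the derivatives of $\hat\sigma_k$ of any fixed order are bounded on $I$ uniformly in $k$. Hence $\|\phi-\phi_*\|_{C^\nu(Q_2)}\le\cb2^{-L}$, whereas $|\phi_*|\ge e^{-\cb\sqrt L}$ by (\ref{herm}). This gives (ii).

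Let $\chi=1$, so that $\Lambda^2=L$. Take $l=\lceil\Lambda\rceil$, $j=L+1-l$ and $\delta=(\log\Lambda)/\Lambda$. The function $G=G_{q^*}$ has Lipschitz constant $1$ on $[0,1]$, and $|\rho_{i+1}-G(\rho_i)|\le\cb2^{-i}$. Its $j$-th iterate $G^{\circ j}$ therefore satisfies
\[
|K_{L+1}-q^*G^{\circ j}(\rho_l)|\le\cb2^{-\Lambda}.
\]
Now $G^{\circ j}$ is the generating function of the size $N_j$ of generation $j$ in a critical Galton--Watson process. The offspring variance is finite, and it is positive by (\ref{herm}). By the theorems of Kolmogorov and Yaglom (Athreya and Ney (1972), Section I.9), $j\,\PROB\{N_j>0\}$ has a positive limit, and $N_j/j$ given $N_j>0$ converges in law to an exponential distribution. Thus $\PROB\{j\le N_j\le2j\}\ge c/j$, and some $k\in[j,2j]$ has $\PROB\{N_j=k\}\ge c/j^2$. With this $k$ and $\phi=\phi_*=(q^*\PROB\{N_j=k\})^{1/2}$ we have (i) and (ii). Since $\delta\Lambda_l\to0$ and $k\delta^2$ is of order $(\log\Lambda)^2$, Lemma \ref{le3} gives (iii) and (iv).

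In the \emph{second step of the proof} we invert the smoothing by $k_0$ approximately. Set
\[
\omega(x)=\frac1{\delta^d}\int_{\|v\|\le\delta}k_0(x,x+v)\,dv,\qquad \mathcal Au(x)=\frac1{\delta^d\omega(x)}\int_{\|v\|\le\delta}k_0(x,x+v)u(x+v)\,dv .
\]
By (iv), $\|k_0(\cdot,\cdot+v)\|_{C^\nu(Q_2)}\le B$ for $\|v\|\le\delta$. Also $k_0(x,x+v)\ge1-k(1-\rho_l(x,x+v))\ge1/2$ for $\|v\|\le\delta/B$. So $\omega$ and $1/\omega$ have $C^\nu(Q_2)$ norm at most $B$.

Let $\mathcal Su=u-\mathcal Au$. This is a weighted average of the differences $u(x)-u(x+v)$. By the Leibniz rule,
\begin{equation}\label{gain}
\|\mathcal Su\|_{C^{i-1}(Q_{a-\delta})}\le B\delta\,\|u\|_{C^i(Q_a)}\qquad(1\le i\le\nu,\ 1\le a\le2).
\end{equation}
Convolve $m$ at scale $\delta$ with a smooth compactly supported kernel of order $\nu$. On $Q_2$ the resulting function $\tilde m$ satisfies $|\tilde m-m|\le\cb\delta^p$, $\|\tilde m\|_{C^{\nu-1}}\le\cb$ and $\|\tilde m\|_{C^\nu}\le\cb\delta^{p-\nu}$. Define
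\[
u_0=\frac{\phi_*\tilde m}{\phi\,\omega}\qquad\text{and}\qquad u=\sum_{i=0}^{\nu-1}\mathcal S^iu_0 .
\]
By (ii) and (\ref{gain}), $|u|\le B$ on $Q_{3/2}$, and $|\mathcal Au-u_0|=|\mathcal S^\nu u_0|\le B\delta^p$ on $Q$.

In the \emph{third step of the proof} we check that
\[
g(x)=\frac{\phi(x)}{\phi_*\delta^d}\int_{Q_{3/2}}k_0(x,y)u(y)\,dy
\]
has the required properties. Let $x\in Q$. The region $\|y-x\|\le\delta$ contributes $(\phi\omega/\phi_*)\mathcal Au$, which is within $B\delta^p$ of $m$. By (iii) the remaining region contributes at most $B\Lambda^{-p-1}$. The Cauchy--Schwarz inequality for the kernel $k_0$ gives
\[
\Big(\sum_i\alpha_ig(x_i)\Big)^2\le\frac{\iint k_0(x,y)u(x)u(y)\,dx\,dy}{\phi_*^2\delta^{2d}}\cdot\sum_{i,j}\alpha_i\alpha_j\phi(x_i)\phi(x_j)k_0(x_i,x_j).
\]
By (ii) and (iii), the first factor is at most $B\phi_*^{-2}\delta^{-d}\le\cb\Lambda^\gamma$. Property (i) bounds the second. \QED

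\subsection{Auxiliary results on the finite network}

In this subsection and the next, $s>0$ is arbitrary, $r$ is sufficiently large, and
\[
\eps=r^{-1/30},\qquad\max\{L,\Lambda\}\le1/\eps .
\]
Unless other weights are indicated, the network is evaluated at the initial weights. Let $\mathcal F_l$ be the $\sigma$-field generated by the weights of the first $l$ layers. Set $\hat K_1=K_1$, $\hat K_{l+1}(x,y)=s_b^2+s^2h^l(x)^Th^l(y)/r$ and $\hat q_l(x)=\hat K_l(x,x)$. Given $\mathcal F_l$, the components of $z^{l+1}$ are independent centered Gaussian processes with covariance $\hat K_{l+1}$.

\begin{lemma}\label{le5}
Fix $x,y\in Q$. With probability at least $1-\cb Le^{-c\eps^2r}$ we have
\[
|\hat K_{L+1}(x,y)-K_{L+1}(x,y)|\le\cb\Lambda^2\eps,
\]
and also $\hat q_l(x)\in I$ and $|\hat q_l(x)-q^*|\le\cb(2^{-l}+\eps)$ for $2\le l\le L+1$.
\end{lemma}

\Proof By Hoeffding's inequality, with this probability all of $\hat q_{l+1}(x)$, $\hat q_{l+1}(y)$ and $\hat K_{l+1}(x,y)$ are within $\eps$ of their conditional expectations given $\mathcal F_{l-1}$. Lemma \ref{le1} then gives $|\hat q_l-q_l|\le\cb\eps$ at $x$ and $y$, and with it the claims on $\hat q_l$.

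For the first claim, apply Price's formula along the segment between the $2\times2$ matrices defined by $K_l$ and $\hat K_l$. The derivatives with respect to the diagonal entries are bounded. The derivative with respect to the off-diagonal entry is $s^2\EXP\sigma'(U_1)\sigma'(U_2)$. By the Cauchy--Schwarz inequality it is at most $\chi+\cb(2^{-l}+\eps)$. So $E_l=|\hat K_l(x,y)-K_l(x,y)|$ satisfies $E_2\le\eps$ and
\[
E_{l+1}\le(\chi+\cb2^{-l}+\cb\eps)E_l+\cb\eps .
\]
Since $L\eps\le1$, it follows that $E_{L+1}\le\cb\Lambda^2\eps$. \QED

The next lemma follows a perturbation through the network. It covers both infinitesimal and finite complex perturbations. At the edge of chaos it is essential that the relative error per layer is of the order of the \emph{squared} size of the perturbation.

\begin{lemma}\label{le6}
Let $\psi:\R\times\CC\to\CC$ be one of the functions
\[
\psi_0(z,u)=\sigma'(z)u,\qquad\psi_1(z,u)=(\sigma(z+u)-\sigma(z))\cdot1_{\{|u|\le1\}}.
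\]
Fix $x\in Q$, $1\le j\le L$ and an $\mathcal F_j$--measurable $\eta^j\in\CC^r$. Define
\[
u^{l+1}=W^{l+1}\eta^l,\qquad\eta^{l+1}_i=\psi(z_i^{l+1}(x),u_i^{l+1}),\qquad D_l=s^2\|\eta^l\|^2/r .
\]
Outside an event of probability at most $\cb Le^{-c\eps^2r}$, the inequality $\Lambda^2D_j\le c$ implies $D_l\le\cb\chi^{l-j}D_j$ for $j\le l\le L$. For $\psi_0$ the condition on $D_j$ can be dropped.
\end{lemma}

\Proof The last sentence follows by scaling. Set $R_l=s^2\sum_ih^l_i(x)\eta_i^l/r$, so that $|R_l|^2\le s^2D_l$. Given $\mathcal F_l$, the pairs $(z_i^{l+1}(x),u_i^{l+1})$ are independent copies of a centered Gaussian pair $(z,u)$ with
\[
\EXP z^2=q:=\hat q_{l+1}(x),\qquad\EXP zu=R_l,\qquad\EXP|u|^2=D_l .
\]
All expectations in this proof are conditional on $\mathcal F_l$. Suppose that $q\in I$. Write $u=R_lz/q+u'$, where $u'$ is symmetric and independent of $z$, and $\EXP|u'|^2\le D_l$.

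The derivatives of $\sigma$ are bounded on the strip $|\operatorname{Im}z|\le1$. For $\psi=\psi_\iota$ and all $(z,u)$ we therefore have $|\psi|\le\cb|u|$, $|\psi-\sigma'(z)u|\le\cb|u|^2$ and
\[
|\psi|^2\le\sigma'(z)^2|u|^2+\iota\,\sigma'(z)\sigma''(z)|u|^2\operatorname{Re}u+\cb|u|^4 .
\]
The cubic term would have mean zero with $u'$ in place of $u$. Its mean is thus at most $\cb|R_l|D_l\le\cb(|R_l|^2+D_l^2)$. Using $qV'(q)=s^2\EXP\{z\sigma(z)\sigma'(z)\}$ we obtain
\[
s^2\EXP|\psi|^2\le\chi(q)D_l+\cb|R_l|^2+\cb D_l^2,\qquad|s^2\EXP\sigma(z)\psi-V'(q)R_l|\le\cb D_l .
\]
The variable $|\psi|^2$ has sub-exponential norm at most $\cb D_l$, and $\sigma(z)\psi$ has sub-Gaussian norm at most $\cb\sqrt{D_l}$. By Bernstein's inequality, $D_{l+1}$ and $R_{l+1}$ are within $\eps D_l$ and $\eps\sqrt{D_l}$ of their conditional means, except with probability $\cb e^{-c\eps^2r}$.

Intersect these events with the event of Lemma \ref{le5}, and put $e_l=2^{-l}+\eps$. Then $|R_{l+1}|\le\theta|R_l|+\cb e_l\sqrt{D_l}+\cb D_l$. Since $\theta^2\le\chi/2$, we have for some constant $M$
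\begin{align*}
D_{l+1}&\le\chi D_l+M|R_l|^2+\cb e_lD_l+\cb D_l^2,\\
|R_{l+1}|^2&\le\tfrac34\chi|R_l|^2+\cb e_lD_l+\cb D_l^2 .
\end{align*}
Hence $S_l=D_l+(4M/\chi)|R_l|^2$ satisfies $S_{l+1}\le\chi S_l(1+\cb e_l+\cb S_l)$. Because $D_l\le S_l\le\cb D_l$ and $\sum_{l\le L}e_l\le2$, Lemma \ref{le2} completes the proof. \QED

\begin{lemma}\label{le7}
Let $J=\lceil\Lambda(\log r)^3\rceil$. With probability at least $1-1/r$ the following hold.\\
\textbf{a)} Each component of $h^L$ is within $1/r$ of an element of $\Pol_J$, uniformly on $Q$.\\
\textbf{b)} For all $x\in Q$ and all $\bv$ with $\|\bv-\bv^{(0)}\|\le r^{-3/4}$, the Jacobian of $h^L(x)$ with respect to $\bv$ has norm at most $\eps^{-3}\sqrt r$.
\end{lemma}

\Proof Outside an event of probability $2Le^{-cr}$ we have $\|W^1\|\le\cb\sqrt r$ and $\|W^l\|\le\cb$ for $l\ge2$ (Vershynin (2018), Theorem 4.4.5). We assume these bounds throughout.

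a) Let $\delta=1/(\Lambda\log r)$. Choose an $r^{-2}$--net of $U(\delta)$ with at most $\cb r^{4d}$ points. For a point $\zeta$ of the net let $x\in Q$ be nearest to $\zeta$. Apply Lemma \ref{le6} with $\psi_1$, $j=1$, $u^1=W^1(\zeta-x)$ and $\eta_i^1=\psi_1(z_i^1(x),u_i^1)$. Since $D_1\le\cb\delta^2$, it gives $D_l\le\cb/(\log r)^2$ for all $l\le L$. Given $\mathcal F_l$ and this bound on $D_l$, the probability of $|u_i^{l+1}|>1/2$ is at most $4e^{-c(\log r)^2}$. The same is true of $u^1_i$.

By the union bound, with probability at least $1-1/(4r)$ we have $|u_i^l|\le1/2$ for all $i$, $l$ and all points of the net. The indicator in $\psi_1$ is then always equal to one. So $z^l(\zeta)=z^l(x)+u^l$, and $|\operatorname{Im}z_i^l|\le1/2$ on the net.

Let $U_l=U(\delta(1-l/(2L)))$. We show by induction that $h^l$ is holomorphic on $U_l$ with $\|h^l\|\le\sqrt r$. This is clear for $l=0$. If it holds for $l$, then $z^{l+1}-b^{l+1}$ is holomorphic on $U_l$ and bounded there by $\cb\sqrt r$; for $l=0$ we use that $U_0$ is bounded. By Cauchy's estimate, $z^{l+1}$ has Lipschitz constant at most $\cb\sqrt rL/\delta\le r$ on every ball of radius $\delta/(4L)$ with center in $U_{l+1}$. Comparison with a point of the net gives $|\operatorname{Im}z_i^{l+1}|\le1$ on $U_{l+1}$. On this strip $\sigma$ is holomorphic with $|\sigma|\le1$, which completes the induction.

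Thus the components of $h^L$ are holomorphic and bounded by one on $U(\delta/2)$. Now a) follows from (\ref{bern}).

b) Let $A_l=\operatorname{diag}(\sigma'(z^l(x)))W^l$. For $1\le j\le l$ let $P_{l,j}=A_l\cdots A_{j+1}$, where $P_{j,j}$ is the identity. For fixed $x$ and a fixed unit vector $\eta$, Lemma \ref{le6} with $\psi_0$ gives $\|P_{l,j}\eta\|\le\cb\Lambda$.

Split the $r$ coordinates into at most $\cb\eps^{-2}$ blocks of size at most $c'\eps^2r$. The unit sphere of a block has a $1/2$--net with at most $5^{c'\eps^2r}$ points. For small $c'$ we can take the union bound over these points, over the blocks, over $j$, and over all $x$ in an $r^{-2}$--net of $Q$. So with probability at least $1-1/(4r)$, each $P_{l,j}$ has norm at most $\cb\Lambda$ on each block. Summing the squares over the blocks gives
\[
\|P_{l,j}\|\le\cb\Lambda/\eps\le\Gamma:=\cb\eps^{-2}.
\]

Fix $x$ in the net, and move $\bv$ away from $\bv^{(0)}$ along a segment of length at most $2r^{-3/4}$. The derivative of $h^l$ in a direction $(\dot W,\dot b)$ is
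\begin{equation}\label{jac}
\sum_{j\le l}P_{l,j}(\bv)\operatorname{diag}(\sigma'(z^j))(\dot W^jh^{j-1}+\dot b^j).
\end{equation}
As long as all $\|P_{l,j}(\bv)\|\le2\Gamma$, this linear map has norm at most $\Gamma\sqrt{Lr}$. Then $h^l$, $z^l$ and $A_l$ $(l\ge2)$ differ from their initial values by at most $\cb\Gamma\sqrt L\,r^{-1/4}$. From
\[
P_{l,j}(\bv)-P_{l,j}(\bv^{(0)})=\sum_{i=j+1}^lP_{l,i}(\bv)\big(A_i(\bv)-A_i(\bv^{(0)})\big)P_{i-1,j}(\bv^{(0)})
\]
we get $\|P_{l,j}(\bv)\|\le\Gamma+\cb L^{3/2}\Gamma^3r^{-1/4}\le3\Gamma/2$. By continuity, the bound $2\Gamma$ holds on the whole segment.

Finally, replacing $x\in Q$ by a nearest point of the net is equivalent to changing $b^1$ by at most $\cb r^{-3/2}$. So $\|P_{l,j}(\bv)\|\le2\Gamma$ for all $x$ and $\bv$ in b). The claim follows from (\ref{jac}), because $\Gamma\sqrt L\le\eps^{-3}$. \QED

\subsection{An auxiliary result on gradient descent}

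Let $h=h^L$ denote the last hidden layer at the initial weights. Let $\bar a^{(t)}$ be the iterates of gradient descent for $\bar F(a)=\|a^Th-Y\|_n^2$, started at zero and with the stepsizes of (\ref{gd}). Set $\bar f_t=(\bar a^{(t)})^Th$.

\begin{lemma}\label{le8}
Assume that the conclusions of Lemma \ref{le7} hold and that $\|Y\|_n^2\le1/\eps$. Then for all stepsizes in $[0,1/r]$ and all $t\le1/\eps$ there is $P\in\Pol_J$ with
\[
\sup_Q|f_{\bw^{(t)}}-\bar f_t|\le r^{-1/2}\qquad\text{and}\qquad\sup_Q|\bar f_t-P|\le r^{-1/2}.
\]
\end{lemma}

\Proof Let $h_t$ be the last hidden layer after $t$ steps, and $\Sigma_t=\frac1n\sum_ih_t(X_i)h_t(X_i)^T$. Since $\|h_t\|\le\sqrt r$, the matrix $\mathrm{Id}-2\lambda_t\Sigma_t$ has norm at most one. From
\[
a^{(t+1)}=(\mathrm{Id}-2\lambda_t\Sigma_t)a^{(t)}+\frac{2\lambda_t}n\sum_iY_ih_t(X_i)
\]
we get $\sqrt r\|a^{(t)}\|\le2t\|Y\|_n\le2\eps^{-3/2}$, and hence $\|f_{\bw^{(t)}}-Y\|_n\le3\eps^{-3/2}$. The same bound holds for $\bar a^{(t)}$. Lemma \ref{le7} a) now gives the second claim.

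As long as $\|\bv^{(t)}-\bv^{(0)}\|\le r^{-3/4}$, Lemma \ref{le7} b) gives $\|\nabla_\bv F_n(\bw^{(t)})\|\le12\eps^{-6}$. By induction, $\|\bv^{(t)}-\bv^{(0)}\|\le12\eps^{-7}/r\le r^{-3/4}$ for all $t\le1/\eps$. Therefore
\[
\sup_Q\|h_t-h\|\le\Delta:=12\eps^{-10}r^{-1/2}.
\]
Replacing $h_t$ by $h$ in one update of $a^{(t)}$ changes the result by at most $10\eps^{-3/2}\Delta/r$. The update with $h$ is nonexpansive, so $\|a^{(t)}-\bar a^{(t)}\|\le10\eps^{-5/2}\Delta/r$. On $Q$ we conclude
\[
|f_{\bw^{(t)}}-\bar f_t|\le\|a^{(t)}\|\Delta+\sqrt r\,\|a^{(t)}-\bar a^{(t)}\|\le144\,\eps^{-25/2}/r\le r^{-1/2}.
\]
\QED

\subsection{Proof of Theorem \ref{th1}}

We may assume that $\gamma\le d+5$, that $n$ is large, and that $|m|\le\beta_n$ on $Q$. Let $E_1$ be the event on which the conclusions of Lemma \ref{le7} hold and those of Lemma \ref{le5} hold for all pairs $(X_i,X_j)$. It depends only on $\bw^{(0)}$ and $X_1,\dots,X_n$. Let $E=E_1\cap\{\|Y\|_n^2\le1/\eps\}$. Since $\eps\le1/n$, we have $\PROB(E^c)\le\cb/n$. So $E^c$ contributes at most $\cb\beta_n^2/n$ to the expected error.

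In the \emph{first step of the proof} we construct good output weights on $E_1$. Let $H(x,y)=(K_{L+1}(x,y)-s_b^2)/s^2$. The kernel $H(x,y)-1/4=\EXP\tau(Z_x)\tau(Z_y)$ is positive semidefinite, and hence so is $(s^2+4s_b^2)H-K_{L+1}$. Let $\mathbf H$ be the $n\times r$ matrix with rows $h(X_i)^T$. Let $\mathbf g$ be the vector of the values $g(X_i)$, with $g$ from Lemma \ref{le4}. Lemmas \ref{le4} and \ref{le5} give, in the order of positive semidefinite matrices,
\[
\mathbf g\mathbf g^T\preceq\cb\Lambda^\gamma\Big(\frac1r\mathbf H\mathbf H^T+n(\Lambda^2\eps+2^{-\Lambda})\,\mathrm{Id}\Big).
\]
An inequality $\mathbf g\mathbf g^T\preceq MM^T$ implies $\mathbf g=M\alpha$ for some $\alpha$ with $\|\alpha\|\le1$. We apply this with $M$ consisting of a multiple of $\mathbf H$ next to a multiple of the identity. It yields $a^*\in\R^r$ such that $f^*=(a^*)^Th$ satisfies
\[
r\|a^*\|^2\le\cb\Lambda^\gamma\qquad\text{and}\qquad\|f^*-g\|_n^2\le\cb\Lambda^\gamma(\Lambda^2\eps+2^{-\Lambda})\le\cb\Lambda^{-2p}.
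\]
The last step uses (\ref{O}). Hence $\|f^*-m\|_n^2\le\cb(\log r)^{\cb}\Lambda^{-2p}$. The function $f^*$ does not depend on $Y_1,\dots,Y_n$. Outside $E_1$ we set $f^*=0$.

In the \emph{second step of the proof} we bound the empirical error of $\bar f=\bar f_{t_n}$. The function $\bar F$ is convex, and its gradient has Lipschitz constant at most $2r$. With stepsize $1/(2r)$ the values $\bar F(\bar a^{(t)})$ therefore decrease, and
\[
\bar F(\bar a^{(t+1)})-\bar F(a^*)\le r\big(\|\bar a^{(t)}-a^*\|^2-\|\bar a^{(t+1)}-a^*\|^2\big).
\]
Sum over $t$ and write $\xi_i=Y_i-m(X_i)$. This gives
\[
\|\bar f-m\|_n^2\le\|f^*-m\|_n^2+2\langle\xi,\bar f-f^*\rangle_n+\cb\Lambda^\gamma/t_n .
\]
Let $\Pi$ be the orthogonal projection in $\R^n$ onto the span of $\Pol_J$ and $f^*$, evaluated at the $X_i$. Its rank is at most $D=(J+1)^d+1$. On $E$, with $P$ from Lemma \ref{le8},
\[
\langle\xi,\bar f-f^*\rangle_n=\langle\Pi\xi,\bar f-f^*\rangle_n+\langle\xi-\Pi\xi,\bar f-P\rangle_n\le\|\Pi\xi\|_n\|\bar f-f^*\|_n+r^{-1/2}\|\xi\|_n .
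\]
Consequently, on $E$,
\[
\|\bar f-m\|_n^2\le\cb\big(\|f^*-m\|_n^2+\|\Pi\xi\|_n^2+r^{-1/2}\|\xi\|_n+\Lambda^\gamma/t_n\big).
\]
Given $\bw^{(0)}$ and the $X_i$, the $\xi_i$ are independent and centered. Thus $\EXP\|\Pi\xi\|_n^2\le(D/n)\,\EXP\max_iY_i^2\le\cb D(\log n)/n$.

In the \emph{third step of the proof} we pass to the norm $\|\cdot\|_2$ of $L_2(\PROB_X)$. The proof of Theorem 11.3 in Gy\"orfi et al.\ (2002), which combines their Theorems 11.2, 9.4 and 9.5, shows
\[
\EXP\sup_{P\in\Pol_J}\big(\|T_{\beta_n}P-m\|_2-2\|T_{\beta_n}P-m\|_n\big)_+^2\le\cb\beta_n^2D\,\frac{\log n}n .
\]
On $E$ we have $\sup_Q|m_n-T_{\beta_n}P|\le2r^{-1/2}$ and $\|T_{\beta_n}P-m\|_n\le\|\bar f-m\|_n+r^{-1/2}$. Since $D\le\cb\Lambda^d(\log r)^{3d}$ and $r^{-1/2}\le1/n$, the theorem follows from the first two steps. \QED

\subsection{Proof of Theorem \ref{th2}}

Fix an integer $b\ge40$ with $b^p\ge11$, and set
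\[
m_0(x)=\sum_{i\ge1}\alpha_i\sin(\pi b^ix^{(1)}),\qquad\alpha_i=\frac{\min\{C,1\}}{4\pi^p}\,i^{-2}b^{-ip}.
\]
Each function $b^{-ip}\sin(\pi b^ix^{(1)})$ is $(p,2\pi^p)$--smooth. So $m_0$ is $(p,C)$--smooth, and $\sum_i\alpha_i\le1/2$. Let $J$ be as in Lemma \ref{le7}, and let $j$ be minimal with $b^{j-1}\ge J$.

In the \emph{first step of the proof} we show that $\|T_\beta P-m_0\|_2\ge\alpha_j/5$ for all $P\in\Pol_J$ and $\beta\in[1,\infty]$. Put $D=20b^{j-1}$. Let $P_0$ be the Taylor polynomial of degree $D-1$ at zero of the sum over $i<j$. Its error on $Q$ is at most $(e\pi/20)^D\le2^{-D}$, so $|P_0|<1$ on $Q$. Hence $T_\beta P-P_0$ has the same sign as $P-P_0$.

On a line parallel to the first axis, $P-P_0$ changes sign at most $D\le b^j/2$ times. The interval $[-1,1]$ consists of $b^j$ periods of $\sin(\pi b^jx^{(1)})$, and at least half of them contain no sign change. On one half of each such period, the product of $T_\beta P-P_0$ and the sine is nonpositive. This gives
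\[
\|T_\beta P-P_0-\alpha_j\sin(\pi b^jx^{(1)})\|_2^2\ge\alpha_j^2/8 .
\]
The terms with $i>j$ add up to at most $\alpha_j/10$, and $2^{-D}=o(\alpha_j)$. The claim follows for large $r$.

In the \emph{second step of the proof} we apply this to the network. By Lemma \ref{le7} and Markov's inequality, the assumptions of Lemma \ref{le8} hold with probability at least $1-1/r-\eps\,\EXP Y^2$. On this event every iterate in the theorem is within $2r^{-1/2}$ of $\Pol_J$ on $Q$. Its truncation thus has distance at least $\alpha_j/5-2r^{-1/2}$ from $m_0$. Finally $\alpha_j\ge c\Lambda^{-p}(\log r)^{-3p-2}$, and by (\ref{O}) this is of larger order than $r^{-1/2}$. \QED

\subsection{Proof of Corollary \ref{co1}}

Let $s\ge s_c$. Since $\Lambda_{L+1}^2=1+\chi\Lambda_L^2$, the value $\Lambda_{L_n}$ is of order $n^{1/(2p+d)}$. Also $L\le\Lambda_L^2$ and $2p+d>1$. So for large $n$, condition (\ref{O}) holds for all $L\le L_n$. Theorem \ref{th1} with $\gamma=d+5$ gives a).

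In b) we may assume $L\le L_n$. Theorem \ref{th2} and (\ref{rate}) then imply $\Lambda_L\ge n^{1/(2p+d)}/(\log n)^{O(1)}$, which is the claim.

If $s<s_c$, then $\Lambda^2\le1/(1-\chi)$ for every $L$, and Theorem \ref{th2} gives c). \QED

\subsection{Proof of Theorem \ref{th3}}

We choose a regression function that networks with moderate weights cannot detect. Then we show that training on such data keeps the weights moderate.

Set $R_1=R^{L+2}$, $J=\lceil R_1^{L+1}\rceil$ and $D=(J+1)^d$. These are bounded by fixed powers of $R$. By taking $c_7$ large we ensure that $n$ exceeds any prescribed power of them.

On $Q$ let $m$ be the Legendre polynomial of degree $J+1$ in $x^{(1)}$, multiplied by $\frac12\min\{C,1\}(J+1)^{-2\nu}$. For $|x^{(1)}|>1$ continue it by its Taylor polynomials of degree $\nu-1$ at $\pm1$. By the Markov inequality for derivatives of polynomials, the derivative of order $\nu-1$ is bounded by $C/2$ and has Lipschitz constant at most $C/2$. So $m$ is $(p,C)$--smooth. Moreover $|m|\le1/2$ on $Q$, $m$ is orthogonal to $\Pol_J$ in $L_2(\PROB_X)$, and $\|m\|_2\ge cJ^{-2\nu-1/2}$.

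In the \emph{first step of the proof} we define the event. Let $\varphi_1,\dots,\varphi_D$ be the orthonormal Legendre basis of $\Pol_J$. It satisfies $\sum_k\varphi_k^2\le D^2$ on $Q$. Since $\EXP Y\varphi_k(X)=0$ and $\EXP\{Y^2|X\}\le2$,
\[
\EXP\sum_k\langle Y,\varphi_k\rangle_n^2\le\frac{2D}n,\qquad\EXP\sum_{k,k'}\big(\langle\varphi_k,\varphi_{k'}\rangle_n-1_{\{k=k'\}}\big)^2\le\frac{D^3}n .
\]
With probability at least $1-4/R$, the first sum is at most $2DR/n$, the second is at most $1/4$, and $\|Y\|_n^2\le R$. On this event $\|P\|_2^2\le2\|P\|_n^2$ for all $P\in\Pol_J$, and so
\begin{equation}\label{corr}
|\langle Y,P\rangle_n|\le\delta\|P\|_n\quad(P\in\Pol_J),\qquad\text{where }\delta^2=4DR/n\le1 .
\end{equation}
The rest of the proof is deterministic. By (\ref{start}), $|f_{\bw^{(0)}}|\le\cb R^{L+1}$ on $Q$. Hence $F_n(\bw^{(0)})\le\cb R^{2L+2}$.

Call $\bw$ \emph{moderate} if $\|W^l\|\le R_1$ for all $l$, $\|a\|\le R_1$ and $F_n(\bw)\le F_n(\bw^{(0)})$. In the \emph{second step of the proof} we show that every moderate $\bw$ satisfies
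\begin{equation}\label{floor}
\min_{P\in\Pol_J}\sup_Q|f_\bw-P|\le1/n\qquad\text{and}\qquad F_n(\bw)\ge\|Y\|_n^2-2\delta^2 .
\end{equation}
The function $f_\bw$ has Lipschitz constant at most $J$, and $\|f_\bw\|_n\le R_1$. Thus $|f_\bw|\le\cb J$ on $Q$.

On the strip $|\operatorname{Im}z|\le1$ we have $|\sigma'|\le1$. For $x\in Q$ and $\|\zeta-x\|<R_1^{-L}$, induction on $l$ therefore gives $\|z^l(\zeta)-z^l(x)\|\le R_1^l\|\zeta-x\|\le1$. So $f_\bw$ is holomorphic on $U(R_1^{-L})$ and bounded there by $\cb J$. None of this depends on the widths. Because $R_1\ge(\log n)^3$, the first claim follows from (\ref{bern}).

Together with (\ref{corr}) it gives $\langle Y,f_\bw\rangle_n\le\delta\|f_\bw\|_n+(1+\sqrt R)/n$. Hence
\[
F_n(\bw)-\|Y\|_n^2=\|f_\bw\|_n^2-2\langle Y,f_\bw\rangle_n\ge-\delta^2-2(1+\sqrt R)/n\ge-2\delta^2 .
\]

In the \emph{third step of the proof} we show by induction on $t$ that $\|\bw^{(t)}-\bw^{(0)}\|\le R_1/4$. Write $g_i=\nabla_\bw F_n(\bw^{(i)})$ and
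\[
e_i=F_n(\bw^{(i)})-\|Y\|_n^2+2\delta^2,\qquad\vartheta_i=1+\lambda_0+\dots+\lambda_{i-1}.
\]
Since $\lambda_i\le1$, condition (\ref{armijo}) gives
\begin{equation}\label{sq}
\sum_{i<t}\lambda_i^2\|g_i\|^2\le F_n(\bw^{(0)})/c_0\le\cb R^{2L+2}.
\end{equation}
In particular a single step has length at most $R_1/4$. If the claim holds for $t-1$, then $\bw^{(t)}$ is moderate, and $e_t\ge0$ by (\ref{floor}).

The network is linear in its output weights. For every $\bw$ this implies
\[
a^T\nabla_aF_n(\bw)=2\langle f_\bw-Y,f_\bw\rangle_n\ge F_n(\bw)-\|Y\|_n^2 .
\]
Therefore $\|a^{(i+1)}\|^2\le\|a^{(i)}\|^2-2\lambda_i(e_i-2\delta^2)+\lambda_i^2\|g_i\|^2$. Sum this over $i$, and use (\ref{sq}) and $\delta^2\sum_{i<t}\lambda_i\le1$. We obtain $\sum_{i<t}\lambda_ie_i\le\cb R^{2L+2}$. By (\ref{armijo}) and summation by parts,
\[
c_0\sum_{i<t}\vartheta_{i+1}\lambda_i\|g_i\|^2\le\sum_{i<t}\vartheta_{i+1}(e_i-e_{i+1})=e_0+\sum_{i<t}\lambda_ie_i-\vartheta_te_t\le\cb R^{2L+2}.
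\]
Also $\sum_{i<t}\lambda_i/\vartheta_{i+1}\le\log\vartheta_t\le\log n\le R$. The Cauchy--Schwarz inequality now gives, for large $n$,
\[
\|\bw^{(t)}-\bw^{(0)}\|^2\le\Big(\sum_{i<t}\lambda_i\|g_i\|\Big)^2\le\cb R^{2L+3}\le(R_1/4)^2 .
\]
This completes the induction. So all iterates in the theorem are moderate.

In the \emph{fourth step of the proof} we bound the error of $f=f_{\bw^{(t)}}$ from below. If $|f|\le1$ on $Q$, the truncation has no effect. Then (\ref{floor}) and the orthogonality of $m$ to $\Pol_J$ give $\|f-m\|_2\ge\|m\|_2-1/n\ge\|m\|_2/2$.

Otherwise $|f(x_0)|>1$ for some $x_0\in Q$. Then $|T_{\beta_n}f-m|\ge1/4$ at all points of $Q$ within distance $1/(4J)$ of $x_0$, so the $L_2$ error is at least $cJ^{-d}$. In both cases the $L_2$ error is at least $R^{-c_7}$ if $c_7$ is large. \QED

\end{document}
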